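# Coordinate conditions for strict efficiency and the faces of the ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** I. Ginchev showed that, for a polyhedral ordering cone, an isolated minimizer of order $\nu$ satisfies in each direction a condition on a single coordinate function $\langle\xi,f\rangle$, and that this fails at order three for a circular cone. We ask for which closed convex cones $C\subsetneq\mathbb R^m$ with nonempty interior the condition remains necessary. For functions of class $\mathcal C^{\nu-1}$ these are exactly the polyhedral cones. For functions of class $\mathcal C^\nu$ all cones qualify when $\nu\le2$. Our main result is that necessity for this class at any order $\nu\ge3$ forces the proper faces of dimension at least $m-2$ to be dense in the boundary of $C$. The bound is sharp: for every $m\ge3$ we construct a pointed cone whose extreme rays are dense in its boundary and for which the condition is necessary for $\mathcal C^\nu$ functions at every order $\nu$. Hence strictly convex cones admitting the third-order condition exist for $m=3$ and for no $m\ge4$. The proof also shows that every strictly convex body of dimension at least three has a tangent direction of positive lower curvature, which is false in the plane.

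**Key words:** vector optimization, higher-order optimality conditions, isolated minimizers, non-polyhedral cones, lower curvature.

**Math. Subject Classification:** 90C46, 90C29, 52A20.

## 1 Introduction

Throughout, $C\subsetneq\mathbb R^m$ is a closed convex cone with nonempty interior and $\nu$ is a positive integer. We consider the problem
$$\min\nolimits_C f(x),\qquad f:\mathbb R^n\to\mathbb R^m. \tag{1}$$
A point $x^0$ is an *$i$-minimizer* (isolated minimizer, strictly efficient point) *of order $\nu$* if, for some $a>0$ and all $x$ near $x^0$,
$$\operatorname{dist}\big(f(x^0)-f(x),\,C\big)\ge a\|x-x^0\|^\nu .$$
Norms are Euclidean. We write $C'=\{\xi\mid\langle\xi,y\rangle\ge0\text{ for all }y\in C\}$, and $\operatorname{extd}C'$ for the set of its extreme directions.

Ginchev [4], continuing the work of Luu and Kien [10], studies $i$-minimizers through the coordinate functions $\langle\xi,f\rangle$, $\xi\in\operatorname{extd}C'$. His necessary condition requires, in each direction, a coordinate function whose first nonvanishing upper derivative is positive and has order at most $\nu$. We call this the *coordinate condition*. The multiplier $\xi$ may depend on the direction, but it stays fixed as the point approaches $x^0$.

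The condition is proved in [4, Theorem 4.2] for polyhedral cones. It is proved in [4, Theorem 6.2] for all cones, provided $\|f(x)-f(x^0)\|=O(\|x-x^0\|^\nu)$. By [4, Example 6.1], it fails for $\nu=3$, a circular cone and an analytic function.

This leaves a question about the cone itself: which cones allow the coordinate condition of order $\nu$ for all smooth problems? We say that $C$ has *property* $(\mathrm P_\nu)$ if, for every $n$, the condition holds at every $i$-minimizer of order $\nu$ of every function of class $\mathcal C^\nu$.

Every cone has $(\mathrm P_1)$ and $(\mathrm P_2)$. Property $(\mathrm P_3)$ means that the boundary of $C$ has zero lower curvature in every tangent direction. A boundary can bend entirely through a dense set of corners, so it is not clear that this requires any flat piece. The main result, Theorem 4.2, says that it does: the proper faces of dimension at least $m-2$ must be dense in the boundary.

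Theorem 5.1 shows that $m-2$ cannot be raised, even if $(\mathrm P_\nu)$ is assumed for all $\nu$. Call a pointed cone *strictly convex* if all its nonzero proper faces are rays. Then a strictly convex cone in $\mathbb R^3$ can have all the properties $(\mathrm P_\nu)$, whereas a strictly convex cone of higher dimension never has $(\mathrm P_3)$.

Section 2 reduces $(\mathrm P_\nu)$ to a criterion on polynomial curves, and Section 3 evaluates it for $\nu\le3$. Section 4 proves the main result. Section 5 constructs the extremal cones and shows that each $\nu\ge2$ can be the last admissible order. Section 6 shows that only polyhedral cones remain if one derivative of $f$ is given up. Section 7 discusses related work.

## 2 Reduction of the coordinate condition to curves

Let $\varphi:\mathbb R^n\to\mathbb R$ be continuous and $u\ne0$. The upper derivatives of [3, 4] are $\varphi_+^{(0)}(x^0,u)=\varphi(x^0)$ and, as long as the preceding ones are finite,
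$$\varphi_+^{(k)}(x^0,u)=\limsup_{(t,u')\to(0^+,u)}\frac{k!}{t^k}\Big(\varphi(x^0+tu')-\sum_{i=0}^{k-1}\frac{t^i}{i!}\varphi_+^{(i)}(x^0,u)\Big).$$
Condition $\mathbb S_+^k(\varphi,x^0,u)$ means that the derivatives of orders $1,\dots,k-1$ vanish and that of order $k$ is positive. The *coordinate condition of order $\nu$* holds at $x^0$ if for each $u\neq0$ there are $\xi\in\operatorname{extd}C'$ and $1\le k\le\nu$ satisfying $\mathbb S_+^k(\langle\xi,f\rangle,x^0,u)$.

**Lemma 2.1** *For continuous $f$, the coordinate condition of order $\nu$ holds at $x^0$ if and only if for each $u\ne0$ there is $\xi\in C'$ with*
$$\limsup_{(t,u')\to(0^+,u)}t^{-\nu}\langle\xi,f(x^0+tu')-f(x^0)\rangle>0. \tag{2}$$

**Proof.** Let $\lambda_k$ be the upper limit in (2) with $k$ in place of $\nu$. If $\lambda_1=\dots=\lambda_{k-1}=0$, the $k$-th upper derivative of $\langle\xi,f\rangle$ is $k!\lambda_k$. If $\lambda_k\ne0$, all later $\lambda_j$ have the same sign as $\lambda_k$. So (2) is equivalent to $\mathbb S_+^k$ for some $k\le\nu$. Finally, every $\xi\in C'$ is a finite sum of extreme directions, and if (2) holds for a sum, it holds for some summand. $\square$

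Put $N=m-1$ and rotate the coordinates in $\mathbb R^m=\mathbb R^N\times\mathbb R$ so that $(0,1)\in\operatorname{int}C$. Then $C$ is the epigraph of a finite sublinear function $g$ on $\mathbb R^N$, and its boundary is the graph of $g$. Let
$$D=\partial g(0)=\{\ell\mid\langle\ell,z\rangle\le g(z)\text{ for all }z\}.$$
The vectors $(-\ell,1)$, $\ell\in D$, form a compact base of $C'$. If $L$ is a Lipschitz constant of $g$, then
$$(1+L)^{-1}(g(z)-r)_+\le\operatorname{dist}((z,r),C)\le(g(z)-r)_+. \tag{3}$$
Standard facts on convex functions are used as in [12].

**Theorem 2.1** *The following are equivalent.*

*(a) $C$ has property $(\mathrm P_\nu)$.*

*(b) The coordinate condition of order $\nu$ holds at every $i$-minimizer of order $\nu$ of every polynomial map $f:\mathbb R\to\mathbb R^m$.*

*(c) For every polynomial curve $p:\mathbb R\to\mathbb R^N$ with $p(0)=0$ there is $\ell\in D$ such that*
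$$\liminf_{t\to0^+}t^{-\nu}\big(g(p(t))-\langle\ell,p(t)\rangle\big)=0. \tag{4}$$

*In particular, $(\mathrm P_{\nu+1})$ implies $(\mathrm P_\nu)$.*

**Proof.** Clearly (a) implies (b).

Suppose that (c) fails for $p(t)=\sum_{i=1}^q t^ip_i$. Maximize $\langle\cdot,p_1\rangle$ over $D$, then $\langle\cdot,p_2\rangle$ over the set of maximizers, and so on. Let $\ell^0$ belong to the last set. For every $\ell\in D$ we have $\langle\ell^0-\ell,p(t)\rangle\ge0$ for small $t>0$. Hence the curve $\gamma(t)=(p(t),\langle\ell^0,p(t)\rangle)$ has two properties:

- for each $\xi\in C'$, $\langle\xi,\gamma(t)\rangle\ge0$ for small $t>0$;
- by (3), $\operatorname{dist}(\gamma(t),C)\ge at^\nu$ for some $a>0$ and small $t>0$.

Both properties survive the orthogonal projection of $\gamma$ along the subspace $C\cap(-C)$. After this projection write $\gamma(t)=t^r(y+O(t))$, where $r\ge1$ and $y\ne0$. The first property gives $y\in C$, and therefore $-y\notin C$.

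Consider the polynomial map $f(t)=-t^{1-r}\gamma(t)$. For small $t>0$ we have $\operatorname{dist}(-f(t),C)\ge at^\nu$. For small $t<0$ we have $-f(t)=|t|(-y+O(t))$, so this distance is at least a positive multiple of $|t|$. Thus $0$ is an $i$-minimizer of order $\nu$. By the first property, (2) fails for $u=1$ and every $\xi\in C'$. So (b) implies (c).

Now assume (c). Let $f$ be of class $\mathcal C^\nu$, let $x^0$ be an $i$-minimizer of order $\nu$, and let $u\neq 0$. Taylor's formula gives
$$f(x^0)-f(x^0+tu)=(p(t),r(t))+o(t^\nu)$$
with polynomials $p,r$ vanishing at $0$. By (3), $g(p(t))-r(t)\ge at^\nu$ for some $a>0$ and small $t>0$. Take $\ell$ from (4) and put $\xi=(-\ell,1)$. Along a sequence $t\to0^+$,
$$\langle\xi,f(x^0+tu)-f(x^0)\rangle=\langle\ell,p(t)\rangle-r(t)+o(t^\nu)\ge at^\nu+o(t^\nu).$$
This is (2), so (a) holds. The last assertion follows from (c). $\square$

## 3 Conditions of order at most three

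For a convex function $g$ put
$$R(z,w,t)=g(z+tw)-g(z)-tg'(z;w)\ge0.$$
We consider the condition
$$\liminf_{t\to0^+}t^{-2}R(z,w,t)=0\quad\text{for all }z\text{ and }w. \tag{5}$$
Let $T_C(y)=\operatorname{cl}(C+\mathbb Ry)$ be the tangent cone to $C$ at $y$. At $y=(z,g(z))$ it is the epigraph of $g'(z;\cdot)$. By (3), condition (5) for the function representing $C$ is therefore equivalent to
$$\liminf_{t\to0^+}t^{-2}\operatorname{dist}(y+tv,C)=0\quad\text{for all }y\in C,\ v\in T_C(y). \tag{6}$$
This is what we mean by zero lower curvature in every tangent direction.

**Theorem 3.1** *Every cone $C$ has $(\mathrm P_1)$ and $(\mathrm P_2)$. It has $(\mathrm P_3)$ if and only if (6) holds.*

**Proof.** Let $p(t)=tz+t^2w+t^3v+O(t^4)$. Choose $\ell\in D$ by maximizing successively $\langle\cdot,z\rangle$, $\langle\cdot,w\rangle$ and $\langle\cdot,v\rangle$. Put $\tilde g=g-\langle\ell,\cdot\rangle\ge0$ and $h=\tilde g'(z;\cdot)$. The maximum formula for directional derivatives gives
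$$\tilde g(z)=0,\qquad h(w)=0,\qquad h'(w;v)=0.$$
So $\tilde g(p(t))=t\tilde g(z+tw)+O(t^3)=o(t^2)$, which proves $(\mathrm P_2)$ and $(\mathrm P_1)$.

Assume (5) and let $\varepsilon>0$. Since $h(\mu w+v)\to h'(w;v)=0$ as $\mu\to\infty$, fix $\mu>0$ with $h(\mu w+v)<\varepsilon$. In the same way fix $\lambda>0$ with $\tilde g(\lambda z+\mu w+v)<\varepsilon$. By sublinearity, for small $t>0$,
$$\tilde g(z+tw+t^2v)\le(1-\lambda t^2)\,\tilde g(z+s(t)w)+\varepsilon t^2,\qquad s(t)=\frac{t-\mu t^2}{1-\lambda t^2}.$$
Here $\tilde g(z+sw)=R(z,w,s)$, and $s(\cdot)$ is a homeomorphism near $0$ with $s(t)/t\to1$. Hence $\liminf t^{-3}\tilde g(p(t))\le\varepsilon$. This proves (4) for $\nu=3$.

Conversely, assume $(\mathrm P_3)$ and apply (4) to $p(t)=tz+t^2w$. For some $\ell\in D$, the nonnegative convex function $\rho(t)=g(z+tw)-\langle\ell,z+tw\rangle$ is $o(t^2)$ along a sequence $t\to0^+$. Thus $\rho(0)=\rho'_+(0)=0$, so $\rho(t)=R(z,w,t)$, and (5) follows. $\square$

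## 4 Faces of the ordering cone

The main result rests on a theorem about convex functions that need not be homogeneous.

**Theorem 4.1** *Let $g$ be a convex function on a nonempty open convex set $U\subset\mathbb R^N$. Suppose that (5) holds for all $z\in U$ and $w\in\mathbb R^N$. Then $g$ is affine on a convex subset of $U$ of dimension at least $N-1$.*

The idea is to find, by a Baire argument, a hypersurface of corners with a uniform quadratic upper estimate on one side. Condition (5), applied along this hypersurface, then forces its points to share a subgradient.

**Proof.** Shrink $U$ to a ball and replace $g$ by the supremum of its supporting affine functions at points of this ball. We may thus assume that $g$ is defined and Lipschitz on $\mathbb R^N$. We may also assume that it is not affine on $U$. Put
$$g_+(x,e)=g'(x;e),\qquad g_-(x,e)=-g'(x;-e),\qquad J=g_+-g_-\ge0.$$
So $g_-$ and $g_+$ are the left and right slopes of $s\mapsto g(x+se)$ at $0$. The functions $g_+$, $-g_-$ and $J$ are upper semicontinuous in $(x,e)$. They are Lipschitz in $e$, uniformly in $x$.

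We shall use the following observation.

$(*)$ *Let $\varepsilon>0$ and $h(s)=g(x+se)-\varepsilon s^2$. If $s_0$ is a local minimizer of $h(s)-\kappa s$ and $x+s_0e\in U$, then $h'_-(s_0)<\kappa<h'_+(s_0)$.*

The weak inequalities are clear. Equality in either would give $R(x+s_0e,\pm e,t)\ge\varepsilon t^2$ for all small $t>0$, contrary to (5).

$1^0$. *Selection of corners of nearly constant size.*

Let $Z^0$ be the set of pairs $(x,e)\in U\times\mathbb R^N$ for which there is $\eta>0$ with
$$g(x+te)\ge g(x)+t\big(g_-(x,e)+\eta\big)+t^2,\qquad 0\le t\le1. \tag{7}$$
This set is nonempty. Indeed, take a segment in $U$ on which $g$ is not affine. After subtracting the chord and $\varepsilon s^2$, with $\varepsilon$ small, the restriction of $g$ has an interior minimizer $x$. By $(*)$ we get $J(x,e)>0$ for the direction $e$ of the segment. Rescale $e$ so that $J(x,e)>1$. Then (7) holds with $\eta=J(x,e)-1$.

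Let $Z$ be the closure of $Z^0$ in $U\times\mathbb R^N$. Since $g_-$ is lower semicontinuous, (7) holds on $Z$ with $\eta=0$. Hence (5) implies $J>0$ on $Z$.

The space $Z$ is locally compact, so by Baire's theorem the semicontinuous function $J|_Z$ has a point of continuity $(x_0,e_0)$. Put $a=J(x_0,e_0)>0$ and $b=g_-(x_0,e_0)$. Choose an open neighbourhood $W\subset U\times\mathbb R^N$ of this point such that
$$g_->b-\tfrac{a}{10}\ \text{ and }\ g_+<b+\tfrac{11a}{10}\ \text{ on }W,\qquad J>\tfrac{9a}{10}\ \text{ on }Z\cap W.$$
Put $\alpha=b+\frac{3a}{10}$ and $\beta=b+\frac{7a}{10}$. Call $x$ an *$e$-corner* if $g_-(x,e)<\alpha$ and $g_+(x,e)>\beta$. If $(x,e)\in W$ and $J(x,e)>\frac{4a}5$, then $x$ is an $e$-corner. By monotonicity of slopes, a line with direction $e$ contains at most one $e$-corner.

$2^0$. *A quadratic estimate to the left of the corners.*

Fix $(x_1,e_1)\in Z^0\cap W$, take $\eta$ from (7), and put $\kappa_1=g_-(x_1,e_1)+\eta/2$. Write $h_{x,e}(s)=g(x+se)-s^2$.

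For small $\delta>0$, the function $h_{x_1,e_1}(s)-\kappa_1s$ has $0$ as its only minimizer on $[-2\delta,1+\delta]$. For $s>0$ this follows from (7) and continuity. For $s<0$, convexity shows that its value exceeds the value at $0$ by at least $\eta|s|/2-s^2$.

Decreasing $\delta$ if necessary, choose an open neighbourhood $V$ of $(x_1,e_1)$ such that for all $(x,e)\in V$:

- $(x+se,e)\in W$ whenever $|s|\le2\delta$;
- all minimizers of $h_{x,e}(s)-\kappa_1s$ on $[-2\delta,1+\delta]$ lie in $(-\delta,\delta)$.

Fix $(x,e)\in V$ and write $h=h_{x,e}$. Suppose that $-2\delta\le s_1<s_2<\delta$ and that $s_2$ minimizes $h(s)-\kappa s$ on $[s_1,1+\delta]$ for some $\kappa$. Then $h(s_2+t)\ge h(s_2)+\kappa t$ for $0\le t\le1$, and $\kappa>h'_-(s_2)$ by $(*)$. This is (7) for the pair $(x+s_2e,e)$. So this pair lies in $Z^0\cap W$, and $x+s_2e$ is an $e$-corner.

In particular, $h(s)-\kappa_1s$ has a unique minimizer $s^*=s^*(x,e)$ on $[-2\delta,1+\delta]$. The point $z=x+s^*e$ is the $e$-corner of its line, and $J(z,e)>\frac{9a}{10}$. Moreover, $s^*(x,e)\to0$ as $(x,e)\to(x_1,e_1)$. We claim that
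$$g(z-\tau e)\le g(z)-\tau g_-(z,e)+\tau^2,\qquad0\le\tau\le\delta. \tag{8}$$

Let $\tau>0$ and $s_1=s^*-\tau$, and let $\kappa$ be the slope of the chord of $h$ over $[s_1,s^*]$. Minimality of $s^*$ gives $\kappa\le\kappa_1$. Hence the minimum of $h(s)-\kappa s$ on $[s^*,1+\delta]$ is its value at $s^*$, which equals its value at $s_1$.

A smaller value in $(s_1,s^*)$ would produce a minimizer $s_2\in(s_1,s^*)$ on $[s_1,1+\delta]$, and thus a second $e$-corner on the same line. So $h$ lies on or above its chord on $[s_1,s^*]$, and $h'_-(s^*)\le\kappa$. Therefore $h(s_1)\le h(s^*)-\tau h'_-(s^*)$, which is (8).

$3^0$. *One hypersurface serves an open set of directions.*

For $y$ in a small open ball $Y$ about $0$ in $e_1^\perp$, put
$$c(y)=s^*(x_1+y,e_1),\qquad z(y)=x_1+y+c(y)e_1.$$
Then $z(y)\to x_1$ as $y\to0$, and $J(z(y),e_1)>\frac{9a}{10}$. Since $J$ is uniformly Lipschitz in $e$, we can choose $Y$ and an open ball $E$ about $e_1$ so that
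$$(z(y),e)\in V\quad\text{and}\quad J(z(y),e)>\tfrac{4a}5\qquad\text{for }y\in Y,\ e\in E.$$
Thus $z(y)$ is the $e$-corner of the line $z(y)+\mathbb Re$. Consequently (8) holds with $z=z(y)$ for all $y\in Y$ and $e\in E$.

For $\kappa\in[\alpha,\beta]$, the function
$$G_\kappa(y)=\min_s\big(g(x_1+y+se_1)-\kappa s\big)=g(z(y))-\kappa c(y)$$
is convex on $Y$. Hence $c=(G_\alpha-G_\beta)/(\beta-\alpha)$ is continuous and has one-sided directional derivatives. From now on let $\kappa=(\alpha+\beta)/2$ and $G=G_\kappa$. The definition of a corner gives
$$g(x_1+y+se_1)-\kappa s\ge G(y)+\tfrac{\beta-\alpha}{2}\,|s-c(y)|. \tag{9}$$

By (8) and convexity, $g_-(z(y),e)$ differs by at most $\tau$ from $\big(g(z(y))-g(z(y)-\tau e)\big)/\tau$. It is therefore a continuous function of $y$.

$4^0$. *For $e\in E$, the slope $g_-(z(y),e)$ does not depend on $y\in Y$.*

Fix $y\in Y$ and $v\in e_1^\perp$. Put
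$$z_t=z(y+tv),\qquad \sigma(t)=g_-(z_t,e),\qquad w=v+c'(y;v)e_1.$$
Then $z_t=z_0+tw+o(t)$ as $t\to0^+$. Since $g$ is Lipschitz, $G'(y;v)=g'(z_0;w)-\kappa c'(y;v)$. Apply (9) at the point $z_0+tw$ and use $G(y+tv)\ge G(y)+tG'(y;v)$. This gives
$$R(z_0,w,t)\ge\tfrac{\beta-\alpha}{2}\,\big|c(y+tv)-c(y)-tc'(y;v)\big|.$$
By (5), there is a sequence $t\to0^+$ along which
$$z_t=z_0+tw+o(t^2),\qquad g(z_t)=g(z_0)+tg'(z_0;w)+o(t^2). \tag{10}$$

Let $\theta>0$. Convexity gives $g(z_t-\theta te)\ge g(z_t)-\theta t\sigma(t)$. Subtract $g(z_0)$, divide by $t$ and use the continuity of $\sigma$. We obtain
$$g'(z_0;w-\theta e)\ge g'(z_0;w)-\theta\sigma(0).$$
Along the sequence in (10) it follows that
$$g(z_t-\theta te)\ge g(z_0)+tg'(z_0;w-\theta e)+o(t^2)\ge g(z_t)-\theta t\sigma(0)+o(t^2).$$
Comparison with (8) for $z=z_t$ and $\tau=\theta t$ yields $\sigma(t)-\sigma(0)\le\theta t+o(t)$.

Since $\theta$ is arbitrary, the lower right Dini derivative of $y\mapsto g_-(z(y),e)$ is nonpositive at every point and in every direction. A continuous function on an interval whose lower right Dini derivative is everywhere nonpositive is nonincreasing. Applying this in the directions $v$ and $-v$ proves the assertion.

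$5^0$. *Conclusion.*

By $4^0$, the sublinear functions $g'(z(y);\cdot)$, $y\in Y$, coincide on the open set $-E$. At some point of this set they are differentiable, with a common gradient $\ell$. Then $\ell\in\partial g(z(y))$ for every $y\in Y$.

All points $z(y)$ therefore minimize $g-\langle\ell,\cdot\rangle$, and $g$ is affine on their convex hull. This hull lies in $U$. Its projection to $e_1^\perp$ is a translate of $Y$, so its dimension is at least $N-1$. $\square$

**Theorem 4.2** *Let $m\ge3$, and let $C$ have property $(\mathrm P_\nu)$ for some $\nu\ge3$. Then the union of the proper faces of $C$ of dimension at least $m-2$ is dense in the boundary of $C$. In particular, if $m\ge4$ and $C$ is strictly convex, some polynomial map $f:\mathbb R\to\mathbb R^m$ has an $i$-minimizer of order $3$ that violates the coordinate condition of order $3$.*

**Proof.** By Theorems 2.1 and 3.1, the function $g$ representing $C$ satisfies (5). By Theorem 4.1, every open ball of $\mathbb R^N$ contains a convex set of dimension at least $m-2$ on which $g$ is affine. The graph of $g$ over this set is a convex subset of the boundary of $C$, so it lies in a proper face. The last assertion follows from Theorem 2.1(b). $\square$

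The same theorem gives a stronger conclusion when the ordering cone is duplicated.

**Corollary 4.1** *If $C\times C$ has property $(\mathrm P_3)$, then the union of the faces of $C$ of dimension $m-1$ is dense in the boundary of $C$.*

**Proof.** Condition (6) for $C\times C$, together with (3), shows that $(z,z')\mapsto g(z)+g(z')$ satisfies (5). Let $U\subset\mathbb R^N$ be an open ball. By Theorem 4.1, this sum is affine on a convex subset of $U\times U$ of dimension at least $2N-1$. Both summands are convex, so both are affine there. One of the two projections of this subset has dimension $N$, and $g$ is affine on it. $\square$

**Corollary 4.2** *Let $K\subset\mathbb R^d$, $d\ge3$, be a strictly convex body. A dense set of boundary points $y$ admit a vector $v$ in the tangent cone to $K$ at $y$ such that*
$$\liminf_{t\to0^+}t^{-2}\operatorname{dist}(y+tv,K)>0.$$

**Proof.** Near a boundary point, $K$ is the epigraph of a strictly convex function of $d-1\ge2$ variables. By Theorem 4.1, condition (5) fails somewhere in every open subset of its domain. Now use the local version of (3). $\square$

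## 5 Non-polyhedral cones admitting conditions of high order

**Theorem 5.1** *For every $m\ge3$ there is a pointed cone $C\subset\mathbb R^m$ that has $(\mathrm P_\nu)$ for all $\nu$ and whose extreme rays have dense union in its boundary. This cone has no face of dimension $m-1$. For $m=3$ it is strictly convex.*

**Proof.** We take for $g$ a rapidly convergent sum of gauges of stacked polytopes.

$1^0$. *The polytopes.*

Let $B_1,B_2,\dots$ be nonempty open sets forming a base of $\mathbb R^N$. Let $Q_0$ be a simplex containing the unit ball. Given a simplicial polytope $Q_{k-1}$, choose a ray from $0$ that meets $B_k$ and the relative interior of a facet $\Phi$. On this ray take $v_k$ beyond $\Phi$ and beneath all other facets. Put $Q_k=\operatorname{conv}(Q_{k-1}\cup\{v_k\})$.

By the beneath-beyond theorem [6, Theorem 5.2.1], $Q_k$ is simplicial. Its nonempty proper faces are those of $Q_{k-1}$ other than $\Phi$, the vertex $v_k$, and the convex hulls of $v_k$ with the proper faces of $\Phi$.

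Let $\Sigma_k$ consist of $\{0\}$ and the cones over the proper faces of $Q_k$. This fan refines $\Sigma_{k-1}$. Call a cone of a fan *thin* if its dimension is less than $N$. *Every thin cone of $\Sigma_k$ belongs to all later fans.*

By the *generators* of a cone we mean the unit vectors on its extreme rays. Each point of $\mathbb R^N$ has a unique representation $\sum\lambda_vv$ with $\lambda\ge0$ supported on the generators of some cone of $\Sigma_k$.

$2^0$. *An estimate for the coefficients.*

Let $F,F'\in\Sigma_k$, let $S$ be a set of common generators of $F$ and $F'$, and let $\pi$ be the orthogonal projection onto $S^\perp$. Let $\lambda,\lambda'\ge0$ be supported on the generators outside $S$ of $F$ and $F'$, respectively. There is $L_k\ge1$, depending only on $k$, such that
$$\sum_v|\lambda_v-\lambda'_v|\le L_k\Big\|\sum_v(\lambda_v-\lambda_v')\,\pi v\Big\|. \tag{11}$$

Indeed, the vectors $\mu=\lambda-\lambda'$ form a closed cone in a finite-dimensional space. Their positive parts $\mu^+$ are supported on generators of $F$, and their negative parts $\mu^-$ on generators of $F'$. If $\sum\mu_v\pi v=0$, then $\sum\mu_vv=\sum_{v\in S}c_vv$ for some coefficients $c_v$. Thus
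$$\sum\mu_v^+v+\sum_{v\in S}c_v^-v=\sum\mu_v^-v+\sum_{v\in S}c_v^+v.$$
The left side lies in $F$ and the right side in $F'$, so uniqueness of the representation gives $\mu=0$. Now (11) follows by compactness, since there are finitely many triples $F,F',S$.

Put $\delta_k=2^{-k}/L_{k+1}$.

$3^0$. *The cone.*

Choose $a_k>0$, $k\ge0$, with $\sum_{j>k}a_j\le\delta_k^{\,k}$ for all $k$. Let $\psi_k$ be the gauge of $Q_k$. It is sublinear, $1$-Lipschitz and linear on each cone of $\Sigma_k$. Define
$$g=\sum_{k\ge0}a_k\psi_k,\qquad C=\operatorname{epi}g.$$
Since $g>0$ away from the origin, $C$ is pointed.

Suppose $(v_k,g(v_k))=(z,r)+(z',r')$ with both summands in $C$. Then $r=g(z)$, $r'=g(z')$ and $\psi_k(v_k)=\psi_k(z)+\psi_k(z')$. As $v_k$ is a vertex of $Q_k$, both $z$ and $z'$ are nonnegative multiples of $v_k$. Thus $(v_k,g(v_k))$ spans an extreme ray.

By the choice of the $v_k$, these rays are dense in the boundary. A face of dimension $m-1$ would contain a relatively open part of the boundary free of extreme rays. So there is no such face.

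$4^0$. *A polynomial curve cannot leave the cones too early for all large $k$.*

Let $p$ be a polynomial curve with $p(0)=0$. The relative interiors of the cones of $\Sigma_k$ are given by linear equations and inequalities, and they partition $\mathbb R^N$. So there is $F_k\in\Sigma_k$ with $p(t)\in\operatorname{ri}F_k$ for all small $t>0$. Put
$$\tau_k=\sup\{\tau\in(0,1]\mid p(t)\in\operatorname{ri}F_k\text{ for }0<t<\tau\}.$$
Then $F_{k+1}\subset F_k$ and $0<\tau_{k+1}\le\tau_k$. We claim that $\tau_k>\delta_k$ for infinitely many $k$.

Assume instead that $\tau_k\le\delta_k<1$ for $k\ge k_0$. No $F_k$ is thin, since otherwise $\tau_j$ would be constant for $j\ge k$. Therefore, for $k\ge k_0$, the point $p(\tau_k)$ lies on the boundary of $F_k$, and so in the relative interior of a thin cone $K_k\in\Sigma_k$. Write
$$p(\tau_k)=\sum_v\lambda_v^kv,$$
where $\lambda_v^k>0$ exactly for the generators of $K_k$.

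Let $S$ be the set of vectors that are generators of $K_k$ for all sufficiently large $k$. It has fewer than $N$ elements. After increasing $k_0$, it consists of generators of every $K_k$ with $k\ge k_0$. Let $\pi$ be the orthogonal projection onto $S^\perp$.

If $\pi p\equiv0$, then $p(\tau_k)$ lies in the cone generated by $S$ for all $k\ge k_0$. This is a thin cone of $\Sigma_{k_0}$. That is impossible, because $\tau_k\to0$ and $p(t)\in\operatorname{int}F_{k_0}$ for small $t>0$. Hence $\pi p(t)=t^rq(t)$ with a polynomial curve $q$ such that $q(0)\ne0$.

Put $\mu^k=(\tau_k^{-r}\lambda_v^k)_{v\notin S}$, so that $q(\tau_k)=\sum\mu_v^k\pi v$. Both $K_k$ and $K_{k+1}$ belong to $\Sigma_{k+1}$. By (11),
$$\|\mu^k-\mu^{k+1}\|_1\le L_{k+1}\|q(\tau_k)-q(\tau_{k+1})\|\le M\,2^{-k},$$
where $M$ is a Lipschitz constant of $q$ on $[0,1]$.

Thus $\mu^k$ converges in the summable-sequence norm to some $\mu\ge0$, and $\sum\mu_v\pi v=q(0)\ne0$. So $\mu_v>0$ for some $v\notin S$. This $v$ is a generator of $K_k$ for all large $k$, contradicting the definition of $S$.

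$5^0$. *The cone has $(\mathrm P_\nu)$ for every $\nu$.*

Choose $\ell_k\in\partial\psi_k(0)$ with $\psi_k=\langle\ell_k,\cdot\rangle$ on $F_k$. Then $\|\ell_k\|\le1$ and $\ell=\sum a_k\ell_k\in D$. If $\tau_k>\delta_k$, then $p(\delta_k)\in F_j$ for all $j\le k$. Hence
$$0\le g(p(\delta_k))-\langle\ell,p(\delta_k)\rangle\le2\|p(\delta_k)\|\sum_{j>k}a_j\le2\|p(\delta_k)\|\,\delta_k^{\,k}.$$
By $4^0$ this holds for infinitely many $k$, which gives (4) for every $\nu$. $\square$

By Corollary 4.1, the product of this cone with itself does not have $(\mathrm P_3)$. For $m=3$, a compact base of the cone is a strictly convex planar body that inherits (6). So Corollary 4.2 is false for $d=2$.

The next example shows that the properties $(\mathrm P_\nu)$, $\nu\ge2$, are pairwise different in every dimension $m\ge3$.

**Example 5.1** *Let $m\ge3$ and $\nu\ge2$. Put*
$$g_0(z_1,z_2)=\sup\big\{0,\ \theta^{\nu-1}(z_2-\theta z_1)\ \big|\ \theta=1,\tfrac12,\tfrac14,\dots\big\},$$
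*and $g(z)=g_0(z_1,z_2)+|z_3|+\dots+|z_N|$. Then the pointed cone $C=\operatorname{epi}g$ has $(\mathrm P_\nu)$ but not $(\mathrm P_{\nu+1})$.*

We have $g_0(1,s)=0$ for $s\le0$. Only the terms with $\theta<s$ are positive at $(1,s)$, and for $0<s\le1$ one value of $\theta$ lies in $(s/4,s/2]$. Hence
$$(s/4)^\nu\le g_0(1,s)\le s^\nu,\qquad 0<s\le1. \tag{12}$$
Near any point off the half-line $\mathbb R_+(1,0)$, the function $g_0$ is the maximum of finitely many of the listed functions. Indeed, at such a point either $z_2<0$ or $g_0>0$, and in both cases the terms with small $\theta$ can be omitted nearby.

Along a polynomial curve, a maximum of finitely many linear functions equals one of them for small $t>0$. In verifying (4), this disposes of the terms $|z_i|$. For $g_0$, write $(p_1(t),p_2(t))=t^r(z+O(t))$ with $r\ge1$ and $z\ne0$; the zero curve is trivial. If $z$ is off the half-line, the same remark applies by homogeneity. If $z$ is on it, (12) gives $g_0(p_1(t),p_2(t))=O(t^{r+\nu})$, and the zero functional suffices. So $C$ has $(\mathrm P_\nu)$.

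For $p(t)=(t,t^2,0,\dots,0)$, (12) gives $4^{-\nu}t^{\nu+1}\le g(p(t))\le t^{\nu+1}$. If $\ell\in D$, then $\ell_1t+\ell_2t^2\le t^{\nu+1}$ for small $t>0$. Since $\nu+1\ge3$, this forces $\langle\ell,p(t)\rangle\le0$ for small $t>0$. Thus (4) fails at order $\nu+1$.

## 6 Problems with less smooth functions

The non-polyhedral cones of Section 5 cease to be admissible when $f$ has one derivative fewer.

**Theorem 6.1** *Fix $\nu\ge1$. The coordinate condition of order $\nu$ holds at every $i$-minimizer of order $\nu$ of every function of class $\mathcal C^{\nu-1}$ if and only if $C$ is polyhedral.*

**Proof.** For polyhedral cones the condition is [4, Theorem 4.2]. Briefly, $g$ is then a maximum of finitely many linear functions. For each $u$, one of them is active along a sequence $t\to0^+$ on the ray $x^0+tu$, and (3) gives (2). We prove the converse.

$1^0$. *If $C+\mathbb Ry$ is closed for all $y\in C$, then $C$ is polyhedral.*

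This goes back to Klee [9]; we include a proof. Use induction on the codimension of $C\cap(-C)$, the case of a subspace being trivial. After factoring out this subspace we may assume that $C$ is pointed.

For $0\ne y\in C$, the cone $T=C+\mathbb Ry$ satisfies the same hypothesis, because
$$T+\mathbb R(c+\lambda y)=C+\mathbb R(y+c)\qquad\text{for }c\in C,\ \lambda\in\mathbb R.$$
It contains a line, so it is polyhedral by induction. Its finitely many generators are feasible directions at $y$, and hence $C$ coincides with $T$ near $y$.

Every $z\in C$ sufficiently close to $y$ is then the midpoint of the points $y$ and $2z-y$ of $C$. So a neighbourhood of $y$ meets at most one extreme ray. By compactness of the unit sphere, $C$ has finitely many extreme rays.

$2^0$. *A counterexample for a non-polyhedral cone.*

By $1^0$, there are $y\in C$ and $w\in T_C(y)$ with $y+sw\notin C$ for all $s>0$. The function $\omega(s)=s\operatorname{dist}(y+sw,C)$ is an increasing homeomorphism of $[0,\infty)$. Take a smooth probability density $\rho$ supported in $(0,1)$, and put
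$$\theta(x)=\int_0^1\omega^{-1}(xe^s)\rho(s)\,ds,\qquad x>0.$$
Then $\theta$ is smooth and $\omega(\theta(x))\ge x$. Moreover, for each $k\ge0$,
$$\Big(x\frac{d}{dx}\Big)^k\theta(x)=(-1)^k\int_0^1\omega^{-1}(xe^s)\rho^{(k)}(s)\,ds\to0\quad\text{as }x\to0^+.$$
Hence $x^k\theta^{(k)}(x)\to0$ for every $k\ge0$. With $c\in\operatorname{int}C$, define
$$f(x)=\begin{cases}-x^{\nu-1}\theta(x)\big(y+\theta(x)w\big),&x>0,\\[2pt] |x|^\nu c,&x\le0.\end{cases}$$
All derivatives of order at most $\nu-1$ tend to zero at $0$, so $f$ is of class $\mathcal C^{\nu-1}$.

For $x>0$ we have $\operatorname{dist}(-f(x),C)=x^{\nu-1}\omega(\theta(x))\ge x^\nu$. For $x<0$ this distance is $|x|^\nu\operatorname{dist}(-c,C)$. So $0$ is an $i$-minimizer of order $\nu$.

For $\xi\in C'$, either $\langle\xi,y\rangle>0$, or $\langle\xi,y\rangle=0$ and $\langle\xi,w\rangle\ge0$. In both cases $\langle\xi,f(x)\rangle\le0$ for small $x>0$. Thus (2) fails for $u=1$. $\square$

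## 7 Comments

The closest earlier results are Theorems 4.2 and 6.2 and Example 6.1 of [4]. Conditions of orders one and two for general ordering cones are well established, see Ginchev, Guerraggio and Rocca [5] and Ivanov [7]. We claim no novelty for that part of Theorem 3.1. It shows that the example in [4] has the lowest possible order for a smooth function.

The obstruction at order three is a form of Kawasaki's envelope-like effect [8]. It appears one order later than usual because the curve $f(x^0)-f(x^0+tu)$ starts at the vertex of the cone. For conditions that take the geometry into account through higher-order tangent sets, see Penot [11]. The successive maximization in Sections 2 and 3 is a standard lexicographic device, dual to the lexicographic tangent cones of Roshchina and Tunçel [13].

In second-order theory, the usual hypothesis under which curvature terms disappear is polyhedricity, see Christof and Wachsmuth [2]. Wachsmuth [14, Example 4.24], [15, Section 5.2] constructed polyhedric, non-polyhedral subsets of $\mathbb R^3$; the set in [15] is the convex hull of two sequences and their common limit. Polyhedricity asks for a dense set of good directions in each critical cone, whereas (6) concerns every tangent direction. The proof of Theorem 4.1 uses this in an essential way.

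Zamfirescu [17] and Adiprasito [1] studied zero and infinite curvature on convex surfaces that are typical in the sense of Baire category. Such surfaces are smooth, and on a smooth surface a point of positive lower curvature is found by touching with a sphere. Observation $(*)$ is the one-dimensional form of that argument. The difficulty in Theorem 4.1 is that every such contact may occur at a corner. We have not found Theorem 4.1 or Corollary 4.2 in the literature. The representation of a hypersurface of corners as a difference of convex functions, in step $3^0$ of the proof, is due to Zajíček [16].

Two questions remain open. For $\nu\ge4$ we have the exact criterion (4), but no description of $(\mathrm P_\nu)$ in terms of tangent half-lines comparable to (6). Also, the class $\mathcal C^{\nu-1,1}$, singled out in the closing comments of [4], lies between the classes treated in Theorems 2.1 and 6.1. We do not know whether, for general $\nu$, it admits the same cones as $\mathcal C^\nu$.

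## References

[1] K. Adiprasito: *Infinite curvature on typical convex surfaces*. arXiv:1011.4652.

[2] C. Christof, G. Wachsmuth: *No-gap second-order conditions via a directional curvature functional*. arXiv:1707.07579.

[3] I. Ginchev: *Higher order optimality conditions in nonsmooth optimization*. Optimization 51 (2002), 47–72.

[4] I. Ginchev: *Higher-order conditions for strict efficiency revisited*. Working paper 2009/4, Facoltà di Economia, Università dell'Insubria, Varese, 2009.

[5] I. Ginchev, A. Guerraggio, M. Rocca: *From scalar to vector optimization*. Appl. Math. 51 (2006), 5–36.

[6] B. Grünbaum: *Convex Polytopes*, 2nd ed. Springer, New York, 2003.

[7] V. I. Ivanov: *Second-order optimality conditions in cone-constrained vector optimization with arbitrary nondifferentiable functions*. arXiv:1411.4382.

[8] H. Kawasaki: *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*. Math. Program. 41 (1988), 73–96.

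[9] V. Klee: *Some characterizations of convex polyhedra*. Acta Math. 102 (1959), 79–107.

[10] D. V. Luu, P. T. Kien: *On higher-order conditions for strict efficiency*. Soochow J. Math. 33 (2007), 17–31.

[11] J.-P. Penot: *Higher-order optimality conditions and higher-order tangent sets*. SIAM J. Optim. 27 (2017), no. 4.

[12] R. T. Rockafellar: *Convex Analysis*. Princeton University Press, Princeton, 1970.

[13] V. Roshchina, L. Tunçel: *Facially dual complete (nice) cones and lexicographic tangents*. arXiv:1704.06368.

[14] G. Wachsmuth: *A guided tour of polyhedric sets: basic properties, new results on intersections and applications*. J. Convex Anal. 26 (2019), 153–188.

[15] G. Wachsmuth: *No-gap second-order conditions under $n$-polyhedric constraints and finitely many nonlinear constraints*. arXiv:1902.07750.

[16] L. Zajíček: *On the differentiation of convex functions in finite and infinite dimensional spaces*. Czechoslovak Math. J. 29 (1979), 340–348.

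[17] T. Zamfirescu: *The curvature of most convex surfaces vanishes almost everywhere*. Math. Z. 174 (1980), 135–139.
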